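\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uo}{u_{\mathrm{opt}}}
\newcommand{\vo}{v_{\mathrm{opt}}}
\newcommand{\um}{u_{\mathrm{min}}}
\newcommand{\td}{\tilde{d}}

\begin{document}

\title{Generalized Threshold Saturation: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takeuchi stated that a spatially coupled (SC) system with multivariate update functions reaches its best fixed point whenever that point uniquely minimizes a certain potential. We show that this statement is false for every pair of degrees except the conventional pair $(1,1)$, so it cannot be proved at full strength. We give a short proof of a corrected theorem for continuous monotone updates. It requires the conventional potential to have a margin whose constant depends only on the degrees. The constant is optimal and is zero in the conventional case. The proof compares two random level crossings and uses no derivatives and no coupled potential. For updates with a multi-affine structure, as in the erasure model of bit-interleaved coded modulation with iterative decoding (BICM-ID), it gives an area condition without margin. Under a further convexity assumption it gives the original statement.
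\end{abstract}

\section{Introduction}
Threshold saturation, established by Kudekar et al.~\cite{KRU11}, is the rise of the belief-propagation threshold to the maximum-a-posteriori threshold under spatial coupling. Proofs for scalar recursions were given in \cite{Yedla12,Yedla14,DJM13,TTK12,KRU12}. Takeuchi~\cite{Takeuchi14} proposed an extension to spatially coupled (SC) systems whose update functions have several arguments. This paper examines that extension.

Fix degrees $d,\td\geq1$, a coupling width $W$, and a chain length $L\geq W$. Put $\mathcal{L}=\{0,\ldots,L-1\}$ and $\mathcal{I}=\{W-1,\ldots,L-1\}$. The density-evolution (DE) equations of \cite{Takeuchi14} are
\begin{align}
u_{l}(i+1)&=\E\,\varphi(v_{l+w_{1}}(i),\ldots,v_{l+w_{d}}(i)), & l&\in\mathcal{L}, \label{DEu}\\
v_{l}(i)&=\E\,\psi(u_{l-w_{1}}(i),\ldots,u_{l-w_{\td}}(i)), & l&\in\mathcal{I}, \label{DEv}
\end{align}
where the $w_{j}$ are independent and uniform on $\{0,\ldots,W-1\}$. The states lie in intervals $\mathcal{D}$ and $\tilde{\mathcal{D}}$. Throughout, $\varphi:\tilde{\mathcal{D}}^{d}\to\mathcal{D}$ and $\psi:\mathcal{D}^{\td}\to\tilde{\mathcal{D}}$ are continuous and non-decreasing in each argument.

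A subscript $0$ on a function denotes its restriction to the diagonal, as in $\varphi_{0}(v)=\varphi(v,\ldots,v)$. A fixed point (FP) is a solution of $u=\varphi_{0}(v)$, $v=\psi_{0}(u)$, and $(\uo,\vo)$ is the largest FP. The recursion starts from $u_{l}(0)=\um=\min\mathcal{D}$, with boundary values $v_{l}(i)=\vo$ for $l\notin\mathcal{I}$.

We call the system \emph{regular} if $\varphi$ and $\psi$ are bounded, $C^{2}$, and strictly increasing in each argument, with $\varphi_{0}',\psi_{0}'>0$. For such systems, \cite{Takeuchi14} defines a potential $V$ by
\begin{align}
V'(u)&=\{u-\varphi_{0}(\psi_{0}(u))\}\psi_{0}'(u)\,e^{D(u;\psi)+D(\psi_{0}(u);\varphi)}, \label{V}\\
D(u;\psi)&=\int\frac{\triangle\psi(u)}{\psi_{0}'(u)}\,du-\ln\psi_{0}'(u), \label{D}
\end{align}
where $\triangle\psi(u)=\sum_{j}\partial_{j}^{2}\psi(u,\ldots,u)$. The constants of integration change $V$ only by a positive factor and an additive constant, and we choose them freely. The main theorem of \cite{Takeuchi14} is the following assertion.

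\begin{claim}[{\cite[Theorem 1]{Takeuchi14}}]
In a regular system for which $\uo$ is the only global minimizer of $V$, the state tends to $(\uo,\vo)$ under the successive limits $W=\alpha L\to\infty$, $i\to\infty$, and $\alpha\to0$.
\end{claim}

\emph{The Claim is false in this generality.} Proposition~\ref{prop1} below is an explicit counterexample that can be checked by hand. We therefore prove a corrected theorem for all degrees, and prove the Claim itself for a restricted class.

We say that a system \emph{saturates} if, for every $\epsilon>0$, there is a $W_{0}$ with the following property. For every $\alpha\in(0,1]$ there is an $i_{0}$ such that
\[
|u_{l}(i)-\uo|+|v_{l}(i)-\vo|<\epsilon,\quad l\in\mathcal{L},
\]
whenever $W\geq W_{0}$, $L\leq W/\alpha$, and $i\geq i_{0}$. Since $i_{0}$ is independent of $W$, saturation implies the conclusion of the Claim, in the stated order of limits and uniformly in $l$.

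We say that a system \emph{stalls} if there is a $c>0$ such that $u_{l}(i)\leq\uo-c$ and $v_{l}(i)\leq\vo-c$ for all $W$, all $L\geq3W$, all $i$, and $W-1\leq l\leq L-W$. The conclusion of the Claim then fails, even on average over $l$.

The conventional potential \cite{Yedla12} is the Stieltjes integral
\begin{equation} \label{U}
U(u)=\int\{u-\varphi_{0}(\psi_{0}(u))\}\,d\psi_{0}(u).
\end{equation}
The degrees enter our criterion through the number
\begin{equation} \label{kappa}
\kappa=\max_{0\leq p\leq1}\{1-p^{d}-(1-p)^{\td}\}.
\end{equation}
It equals $0$, $1/4$, and $1/2$ for $(d,\td)=(1,1)$, $(2,1)$, and $(2,2)$, respectively.

\begin{theorem} \label{thm1}
Suppose that every FP $(u,v)\neq(\uo,\vo)$ satisfies
\begin{equation} \label{margin}
U(u)-U(\uo)>\kappa\,(\uo-u)(\vo-v).
\end{equation}
Then the system saturates. If this hypothesis holds with $\kappa+\td/W$ in place of $\kappa$, then for that $W$ and every $L$ the state converges to $(\uo,\vo)$ as $i\to\infty$.
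\end{theorem}

For $d=\td=1$ we have $V=U$ and $\kappa=0$, so Theorem~\ref{thm1} contains the Claim in that case. For all other degrees the Claim fails and $\kappa$ cannot be lowered.

\begin{theorem} \label{thm2}
Let $(d,\td)\neq(1,1)$, so that $\kappa>0$, and let $0\leq\kappa'<\kappa$. There is a regular system that stalls, although $V=U$, $\uo$ is the only global minimizer of $V$, and \eqref{margin} holds at all other FPs with $\kappa'$ in place of $\kappa$.
\end{theorem}

Additional structure removes the margin. We call a system \emph{multi-affine} if
\begin{equation} \label{multi}
\begin{split}
\varphi(v_{1},\ldots,v_{d})&=f(g(v_{1}),\ldots,g(v_{d})),\\
\psi(u_{1},\ldots,u_{\td})&=\tilde{f}(\tilde{g}(u_{1}),\ldots,\tilde{g}(u_{\td})).
\end{split}
\end{equation}
Here $g$ and $\tilde{g}$ are continuous non-decreasing maps into $[0,1]$. The functions $f$ and $\tilde{f}$ are affine and non-decreasing in each argument on the unit cubes, with $f_{0}$ and $\tilde{f}_{0}$ strictly increasing. For $u$ between the smallest and largest FPs, put
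\begin{equation} \label{Uhat}
\hat{U}(u)=\int\{f_{0}^{-1}(u)-g(\psi_{0}(u))\}\,d\tilde{g}(u).
\end{equation}

\begin{theorem} \label{thm3}
Consider a multi-affine system of any degrees.
\begin{enumerate}
\item If $\hat{U}(u)>\hat{U}(\uo)$ at every FP other than $(\uo,\vo)$, the system saturates.
\item If the system is regular, $g$ and $\tilde{g}$ are $C^{2}$, and $f_{0}$ is convex, then the Claim holds for it.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop1} shows that convexity cannot be omitted from the second part.

For $d=\td=1$ the saturation criterion is known, and our contribution is the proof. Yedla et al.~\cite{Yedla12,Yedla14} use a modified recursion, a potential for the coupled system, and a second-order estimate for a spatial shift. Kudekar et al.~\cite{KRU12} treat general monotone updates by spatial integration and traveling waves. Kasai~\cite[Lemma 3.1]{Kasai26} gives a short endpoint identity for $C^{1}$ updates that admit a potential, by differentiating an energy along a monotone profile. Our proof consists of one induction and one count of level crossings. It needs no differentiation, no wave construction, and no convergence theorem for the continuum limit. The count also applies when no coupled potential is available.

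Several ingredients are borrowed. One-sided comparison systems appear in \cite{KRU11,Yedla12}, and iteration with a pinned half-line and a drift goes back to Weinberger~\cite{Weinberger82}. Bounds on discrete recursions by shifted continuum recursions appear in \cite{KRU12}. For degrees $(1,1)$, our Lemma~\ref{lem2} is a version of the endpoint relations of \cite{KRU12,Kasai26}. Monotone profiles are treated as distribution functions and described by their inverses in \cite{EMRU17}. The reduction of product-form updates to degrees $(1,1)$ is standard for low-density parity-check codes and is noted in \cite{Takeuchi14}.

Section~\ref{sec2} treats bit-interleaved coded modulation with iterative decoding (BICM-ID) and gives the explicit counterexample. Sections~\ref{sec3}--\ref{sec5} prove the three theorems in order.

\section{Application} \label{sec2}
\subsection{Spatially Coupled BICM-ID}
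In the model of \cite{Takeuchi14} with $Q$ bits per symbol, $d=Q-1$, $\td=1$, and $\psi(u)=u$ on $[0,1]$. The function $\varphi$ has the form \eqref{multi}, where $f$ and $g$ are the extrinsic information transfer (EXIT) functions of the demodulator and the decoder. As in \cite{Takeuchi14}, any jump of $g$ is smoothed.

The extrinsic channels in this model are erasure channels \cite{AKB04}. Thus the $j$th of the other $Q-1$ bits is revealed with probability $z_{j}$, independently of the rest. Conditioning on the revealed set $S$ gives
\[
f(z_{1},\ldots,z_{Q-1})=\sum_{S}c_{S}\prod_{j\in S}z_{j}\prod_{j\notin S}(1-z_{j}),
\]
where the conditional mutual information $c_{S}$ is non-decreasing in $S$. Unless $f$ is constant, the system is therefore multi-affine.

\subsection{EXIT Chart Analysis}
For this model, the condition in the first part of Theorem~\ref{thm3} is
\begin{equation} \label{area}
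\int_{u}^{\uo}\{g(t)-f_{0}^{-1}(t)\}\,dt>0
\end{equation}
at every FP with $u<\uo$. The integral is the signed area between the two EXIT curves. Hence the conventional area rule \cite{KRU12} is sufficient for saturation, for every $Q\geq2$.

For its 16-QAM example, \cite{Takeuchi14} reports that the areas balance at about $5.29$~dB, whereas the criterion based on $V$ requires about $5.76$~dB. We have not recomputed these values. Taking them as given, \eqref{area} shows that the difference of $0.47$~dB comes from the criterion and is not a loss of the coupled system in the erasure model.

\subsection{An Explicit Counterexample}
The potential $V$ can also be too optimistic. The next system has the BICM-ID form, with $f(z_{1},z_{2})=z_{1}+z_{2}-z_{1}z_{2}$ and a logistic function $g=1-h$.

\begin{proposition} \label{prop1}
Let $\mathcal{D}=\tilde{\mathcal{D}}=[0,1]$, $\psi(u)=u$, and
\[
\varphi(v_{1},v_{2})=1-h(v_{1})h(v_{2}),\quad h(v)=\frac{1}{1+e^{100v-80}}.
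\]
This system is regular and $\uo$ is the only global minimizer of $V$, but the system stalls.
\end{proposition}
\begin{IEEEproof}
Regularity follows from $0<h<1$ and $h'=-100h(1-h)<0$. We have $\varphi_{0}'=-2hh'$ and $\triangle\varphi=-2hh''$. Thus $D(u;\varphi)=-\ln h(u)$ and $D(u;\psi)=0$, so that
\[
V'(u)=\frac{u-\varphi_{0}(u)}{h(u)}=h(u)-\frac{1-u}{h(u)}.
\]
On $[0.9,1]$ we have $h<e^{-10}$ and $\varphi_{0}'<200h^{2}<1$. There, $u-\varphi_{0}(u)$ increases strictly from a negative to a positive value. Its zero is $\uo=\vo>0.9$, which is the only minimizer of $V$ on $[0.9,1]$. Moreover, $V'<1$ everywhere, and $V'<1-e^{10}/20<-1000$ on $[0.9,0.95]$. For $u\leq0.9$ this gives $V(0.95)-V(u)<0.9-50<0$. Hence $\uo$ is the only global minimizer.

Let $L\geq3W$. We show by induction that $v_{m}(i)\leq3/4$ for all $m\in\mathcal{I}$, starting from $v_{m}(0)=0$. Let $p_{l}$ be the fraction of $\{l,\ldots,l+W-1\}$ that lies in $\mathcal{I}$. Since $h(3/4)^{2}>0.9$, the induction hypothesis gives
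\begin{equation} \label{exbound}
u_{l}(i+1)=1-\{\E\,h(v_{l+w_{1}}(i))\}^{2}\leq1-0.9\,p_{l}^{2}.
\end{equation}
For $m\in\mathcal{I}$, at least one of $m\pm(W-1)$ lies in $\mathcal{I}$. Accordingly, either $p_{m-w}\geq(W-w)/W$ for all $0\leq w<W$, or $p_{m-w}\geq(w+1)/W$ for all such $w$. In both cases
\[
v_{m}(i+1)\leq1-\frac{0.9}{W^{3}}\sum_{k=1}^{W}k^{2}\leq0.7,
\]
which completes the induction. For $W-1\leq l\leq L-W$ we have $p_{l}=1$, so \eqref{exbound} also gives $u_{l}(i)\leq0.1$ for all $i$.
\end{IEEEproof}

The gap in \cite{Takeuchi14} lies in the passage to a differential equation. Its Proposition~1 expands the update in powers of $\alpha$ for a \emph{fixed} smooth profile. A stationary profile depends on $\alpha$ and can change by order one over a distance of order $\alpha$. The discarded terms then need not be smaller than the retained ones. This remark is not used below.

\section{Proof of Theorem~\ref{thm1}} \label{sec3}
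\subsection{Outline}
Let $\omega_{1},\omega_{2},\ldots$ be independent and uniform on $[0,1)$, and let $\delta>0$. A \emph{$\delta$-front ending at} an FP $(u_{*},v_{*})$ is a pair of non-increasing functions $u(x),v(x)$ on $\mathbb{R}$ that tends to $(\uo,\vo)$ at $-\infty$, tends to $(u_{*},v_{*})$ at $+\infty$, and satisfies
\begin{align}
u(x)&\geq\E\,\varphi(v(x+\omega_{1}),\ldots,v(x+\omega_{d})), \label{Fu}\\
v(x)&\geq\E\,\psi(u(x+\delta-\omega_{1}),\ldots,u(x+\delta-\omega_{\td})) \label{Fv}
\end{align}
for all $x$. The drift $\delta$ absorbs rounding, so that one front controls all widths $W\geq1/\delta$.

\begin{lemma} \label{lem1}
For each $\delta>0$ there is a $\delta$-front whose end $(u_{\delta},v_{\delta})$ has the following property. For all $\epsilon,\alpha>0$ there is an $i_{0}$ such that
\[
u_{\delta}-\epsilon\leq u_{l}(i)\leq\uo,\quad v_{\delta}-\epsilon\leq v_{l}(i)\leq\vo
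\]
whenever $W\geq1/\delta$, $L\leq W/\alpha$, $l\in\mathcal{L}$, and $i\geq i_{0}$.
\end{lemma}

\begin{lemma} \label{lem2}
If a $\delta$-front ends at $(u_{*},v_{*})$, then
\[
U(u_{*})-U(\uo)\leq(\kappa+\td\delta)(\uo-u_{*})(\vo-v_{*}).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
The FPs form a compact set. By Lemma~\ref{lem2}, any limit point of $(u_{\delta},v_{\delta})$ as $\delta\to0$ is an FP that violates \eqref{margin}. Hence $(u_{\delta},v_{\delta})\to(\uo,\vo)$, and Lemma~\ref{lem1} gives saturation. For the second assertion take $\delta=1/W$. Lemma~\ref{lem2} then forces $(u_{\delta},v_{\delta})=(\uo,\vo)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem1}}
Start from $u(x,0)=\um$ on $\mathbb{R}$. Put $v(x,i)=\vo$ for $x<0$. For $x\geq0$, let $v(x,i)$ be the right-hand side of \eqref{Fv} evaluated on $u(\cdot,i)$. For all $x$, let $u(x,i+1)$ be the right-hand side of \eqref{Fu} evaluated on $v(\cdot,i)$.

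By induction, these functions are at most $\uo$ and $\vo$, non-increasing in $x$, and non-decreasing in $i$. Let $u(x)$ and $v(x)$ be their limits as $i\to\infty$. By bounded convergence, \eqref{Fu} holds with equality everywhere, and \eqref{Fv} holds with equality for $x\geq0$. For $x<0$, \eqref{Fv} holds because $v(x)=\vo$. The pair equals $(\uo,\vo)$ for $x<-1$. Letting $x\to\infty$ in the two equalities shows that its limit $(u_{\delta},v_{\delta})$ is an FP. Thus it is a $\delta$-front.

Now let $W\geq1/\delta$ and realize $w_{j}$ as $\lfloor W\omega_{j}\rfloor$. Then
\[
\frac{l+w_{j}}{W}\leq\frac{l}{W}+\omega_{j},\qquad
\frac{l-w_{j}}{W}\leq\frac{l}{W}+\delta-\omega_{j}.
\]
Since the profiles are non-increasing, induction on $i$ in \eqref{DEu} and \eqref{DEv} gives
\begin{align*}
u(l/W,i)&\leq u_{l}(i)\leq\uo, & l&\in\mathcal{L},\\
v(l/W,i)&\leq v_{l}(i)\leq\vo, & l&\in\mathbb{Z}.
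\end{align*}
For $l\notin\mathcal{I}$ the second line is immediate from $v_{l}(i)=\vo$. If $l\in\mathcal{L}$ and $L\leq W/\alpha$, the lower bounds are at least $u(1/\alpha,i)$ and $v(1/\alpha,i)$. These do not depend on $W$, $L$, or $l$, and they converge to $u(1/\alpha)\geq u_{\delta}$ and $v(1/\alpha)\geq v_{\delta}$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem2}}
Put $\Delta_{u}=\uo-u_{*}$ and $\Delta_{v}=\vo-v_{*}$. If one vanishes, so does the other, and there is nothing to prove. Otherwise, draw levels $A\in[u_{*},\uo]$ and $B\in[v_{*},\vo]$, independently of each other and of the $\omega_{j}$, with
\[
\Pr(A\leq t)=\frac{\psi_{0}(t)-v_{*}}{\Delta_{v}},\quad
\Pr(B\leq t)=\frac{\varphi_{0}(t)-u_{*}}{\Delta_{u}}.
\]
Their means determine the potential gap. Indeed, \eqref{U} gives
\begin{align}
&U(u_{*})-U(\uo) \nonumber\\
&=\int_{v_{*}}^{\vo}\{\varphi_{0}(t)-u_{*}\}\,dt-\int_{u_{*}}^{\uo}(t-u_{*})\,d\psi_{0}(t) \nonumber\\
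&=\Delta_{u}\Delta_{v}\left(1-\frac{\E[B-v_{*}]}{\Delta_{v}}-\frac{\E[A-u_{*}]}{\Delta_{u}}\right). \label{gap}
\end{align}
This identity holds for any FP other than $(\uo,\vo)$.

The laws of $A$ and $B$ have no atoms, so the crossing points
\[
X=\sup\{x:u(x)>A\},\quad Y=\sup\{y:v(y)>B\}
\]
are finite almost surely. Let $F(t)=\Pr(\omega_{1}<t)$, which is $1$-Lipschitz, and let $\bar{\omega}=\max_{j\leq d}\omega_{j}$. Replace every argument in \eqref{Fu} by the smallest one. Since $y<Y$ implies $v(y)>B$, we obtain
\begin{align*}
\frac{u(x)-u_{*}}{\Delta_{u}}&\geq\frac{\E\,\varphi_{0}(v(x+\bar{\omega}))-u_{*}}{\Delta_{u}}
=\Pr(B\leq v(x+\bar{\omega}))\\
&\geq\Pr(x+\bar{\omega}<Y)=\E[F(Y-x)^{d}].
\end{align*}
The same argument for \eqref{Fv}, with $\min_{j\leq\td}\omega_{j}$, gives
\[
\frac{v(y)-v_{*}}{\Delta_{v}}\geq\E[\{1-F(y-X+\delta)\}^{\td}].
\]
We have $u(x)\leq A$ for $x>X$, and $v(y)\leq B$ for $y>Y$. For each value of $A$, let $x\downarrow X$ in the first bound and average over $A$. Likewise, let $y\downarrow Y$ in the second and average over $B$. With $P=F(Y-X)$, the sum of the results gives
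\begin{align*}
\frac{\E[A-u_{*}]}{\Delta_{u}}+\frac{\E[B-v_{*}]}{\Delta_{v}}
&\geq\E[P^{d}+(1-P)^{\td}]-\td\delta\\
&\geq1-\kappa-\td\delta,
\end{align*}
because $(1-F)^{\td}$ is $\td$-Lipschitz. Substitution into \eqref{gap} proves the lemma. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm2}} \label{sec4}
We construct updates that agree with an average to second order on the diagonal, but are uniformly close to a minimum. The potential $V$ depends only on the first property, while the second makes the system stall.

\subsection{Construction}
Let $p\in(0,1)$ attain the maximum in \eqref{kappa}. Put
\[
K=2+\ln(d\td),\quad a=p^{d}+K\eta,\quad b=(1-p)^{\td}+K\eta,
\]
where $\eta>0$ is small enough that $a,b\leq1-2\eta$. For $z\in[0,1]^{n}$ with arithmetic mean $\bar{z}$, define
\[
\mu=-\eta\ln\Bigl(\frac{1}{n}\sum_{j=1}^{n}e^{-z_{j}/\eta}\Bigr),\quad
M_{n}(z)=\mu+\eta\tanh\frac{\bar{z}-\mu}{\eta}.
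\]
Jensen's inequality gives $\mu\leq\bar{z}$. Hence $\min_{j}z_{j}\leq\mu\leq M_{n}(z)\leq\bar{z}$. Keeping only the largest term of the sum gives
\begin{equation} \label{nearmin}
M_{n}(z)\leq\min_{j}z_{j}+\eta(1+\ln n).
\end{equation}
Each $\partial_{j}M_{n}$ is a convex combination of $\partial_{j}\mu>0$ and $1/n$, so it is positive. Since $M_{n}-\bar{z}=O((\bar{z}-\mu)^{3})$, the functions $M_{n}$ and $\bar{z}$ have the same derivatives up to second order on the diagonal.

Fix a smooth non-decreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $\mathcal{D}=\tilde{\mathcal{D}}=[0,1]$, define
\begin{align*}
s_{c}(t)&=\eta t+(1-\eta)\,\sigma((t-c)/\eta),\\
\varphi(v_{1},\ldots,v_{d})&=M_{d}(s_{b}(v_{1}),\ldots,s_{b}(v_{d})),\\
\psi(u_{1},\ldots,u_{\td})&=M_{\td}(s_{a}(u_{1}),\ldots,s_{a}(u_{\td})).
\end{align*}
This system is regular, with $\varphi_{0}=s_{b}$, $\psi_{0}=s_{a}$, and $(\uo,\vo)=(1,1)$. Also $\triangle\varphi=\varphi_{0}''$ and $\triangle\psi=\psi_{0}''$. Both functions $D$ in \eqref{V} are therefore constant, and $V=U$.

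\subsection{The Potential}
Let $(u,v)$ be an FP. If $u\leq a$, then $v=\eta u\leq b$ and $u=\eta v$, so $(u,v)=(0,0)$. If $u\geq a+\eta$, then $v=1-\eta(1-u)\geq b+\eta$ and $1-u=\eta(1-v)$, so $(u,v)=(1,1)$. The same reasoning applies with $u$ and $v$ exchanged. All remaining FPs thus lie in $[a,a+\eta]\times[b,b+\eta]$.

The probability measure $ds_{c}$ has mass at most $\eta$ outside $[c,c+\eta]$. Therefore the factor in parentheses in \eqref{gap} equals
\[
1-a-b+O(\eta)=\kappa+O(\eta)
\]
at $(0,0)$. At the remaining FPs it equals $1-O(\eta)$ uniformly, since $\Delta_{u}$ and $\Delta_{v}$ stay bounded away from zero. For small $\eta$, \eqref{margin} thus holds with $\kappa'$ at every FP other than $(1,1)$.

A global minimizer of $U$ is an endpoint of $[0,1]$ or a zero of $U'$, and in either case it corresponds to an FP. As $\kappa'\geq0$, the only global minimizer is $\uo=1$.

\subsection{Stalling}
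Let $L\geq3W$, $k=\lfloor pW\rfloor$, and
\[
\mathcal{J}=\{W-1-k,\ldots,L-W+k\}.
\]
We prove by induction that $u_{l}(i)\leq a$ on $\mathcal{J}$ and $v_{m}(i)\leq b$ on $\mathcal{I}$. The first bound holds for $i=0$. Both intervals have at least $W$ points, so a window of length $W$ overhangs each on at most one side.

Suppose that $u_{l}(i)\leq a$ on $\mathcal{J}$, and let $m\in\mathcal{I}$. At most $W-1-k\leq(1-p)W$ points of $\{m-W+1,\ldots,m\}$ lie outside $\mathcal{J}$. Thus all $\td$ indices in \eqref{DEv} miss $\mathcal{J}$ with probability at most $(1-p)^{\td}$. If some index lies in $\mathcal{J}$, the corresponding value of $s_{a}$ is at most $\eta$, and \eqref{nearmin} gives $\psi\leq K\eta$. Since $\psi\leq1$ always,
\[
v_{m}(i)\leq(1-p)^{\td}+K\eta=b.
\]
For $l\in\mathcal{J}$, at most $k\leq pW$ points of $\{l,\ldots,l+W-1\}$ lie outside $\mathcal{I}$. The same argument in \eqref{DEu} gives $u_{l}(i+1)\leq p^{d}+K\eta=a$. Since $a,b<1$, the system stalls. \hfill\IEEEQED

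\section{Proof of Theorem~\ref{thm3}} \label{sec5}
Take the $\delta$-front of Lemma~\ref{lem1}. As $f$ is affine in each argument and the $\omega_{j}$ are independent, the right-hand side of \eqref{Fu} equals $f_{0}(\E\,g(v(x+\omega_{1})))$. The analogous identity holds in \eqref{Fv}. Hence $(f_{0}^{-1}\circ u,\tilde{f}_{0}^{-1}\circ v)$ is a $\delta$-front for the system of degrees $(1,1)$ with updates
\[
\hat{\varphi}=g\circ\tilde{f}_{0},\qquad\hat{\psi}=\tilde{g}\circ f_{0}.
\]
Its state intervals are $f_{0}^{-1}([u_{\delta},\uo])$ and $\tilde{f}_{0}^{-1}([v_{\delta},\vo])$. They lie in $[0,1]$, and their lower and upper endpoints form FPs. The potential \eqref{U} of this system, evaluated at $f_{0}^{-1}(u)$, is $\hat{U}(u)$. Lemma~\ref{lem2} therefore gives
\[
\hat{U}(u_{\delta})-\hat{U}(\uo)\leq\delta.
\]
As in the proof of Theorem~\ref{thm1}, the hypothesis forces $(u_{\delta},v_{\delta})\to(\uo,\vo)$ as $\delta\to0$. The first part follows from Lemma~\ref{lem1}.

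For the second part, $\varphi_{0}'=f_{0}'(g)g'>0$ and $\triangle\varphi=f_{0}'(g)g''$. Hence $D(v;\varphi)=-\ln f_{0}'(g(v))$, and likewise $D(u;\psi)=-\ln\tilde{f}_{0}'(\tilde{g}(u))$. With $z=g(\psi_{0}(u))$, the tangent inequality for the convex function $f_{0}$ gives
\[
V'(u)=\frac{u-f_{0}(z)}{f_{0}'(z)}\,\tilde{g}'(u)
\geq\{f_{0}^{-1}(u)-z\}\,\tilde{g}'(u)=\hat{U}'(u).
\]
Integrate from an FP $u<\uo$ up to $\uo$. Under the hypothesis of the Claim,
\[
\hat{U}(u)-\hat{U}(\uo)\geq V(u)-V(\uo)>0,
\]
so the system saturates by the first part. \hfill\IEEEQED

\end{document}
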